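# A Threshold for Computing the Core of Packing Games with Taxed Side Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study packing games on a $\{0,1\}$-matrix $A$ with $n$ players, in which side payments are taxed at linear rates between $0$ and $\varepsilon$. A rate may depend on both the coalition and the recipient. When the covering game on $A$ is totally balanced, the core is known to be nonempty, and without taxes it is found by linear programming. For this class of matrices we determine, up to a constant factor, the rate at which the problem becomes hard. An exact core outcome can be found in polynomial time if $\varepsilon\le 1/(2n)$. Finding one is PPAD-complete for $\varepsilon=50/n$, even if $A$ is totally unimodular and has at most three ones in each row and column. For each fixed $\varepsilon>0$, the problem remains PPAD-complete when a sufficiently small constant error is allowed.

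## 1 Introduction

The core predicts the result of cooperation only if the players are able to find a point in it. For games defined by combinatorial optimization, they can often do so by linear programming duality. Shapley and Shubik [18] identified the core of the assignment game with the optimal dual solutions of the assignment problem. Deng, Ibaraki and Nagamochi [8] did the same for every packing or covering game on a $\{0,1\}$-matrix whose linear relaxation has an integer optimum. In [7] they showed that total balancedness passes from the covering game to the packing game, but not conversely. They also asked how far such results extend to larger classes of games.

These results assume that money moves between players without loss. Taxes, fees and currency conversion violate this assumption, and two-sided markets with imperfect transfers have been studied at length [6, 9]. For such markets with unit demands and piecewise linear utilities, Dütting, Henzinger and Weber [10] gave a polynomial time algorithm. For larger coalitions, existence is well understood. Building on Scarf's theorem [16], Kaneko and Wooders [12] showed that a family of coalitions which guarantees a nonempty core with side payments also guarantees one without them. Boros, Gurvich and Vasin [1] related these families to the normal hypergraphs of Lovász [13]. In the language of [7], they are the matrices whose covering game is totally balanced.

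The closest earlier work on computation is due to Csáji [4]. He proved that finding a stable matching in a unimodular hypergraph is PPAD-complete. This is the core problem with no side payments at all. Thus the same matrices give an easy problem under perfect transfers and a hard one under no transfers. One might expect the easy side to include all games with small losses, say of one percent, since their core conditions are so close to those of a linear program.

We show that this is not so, and we locate the transition. Let the covering game be totally balanced, let there be $n$ players, and let all tax rates be linear and at most $\varepsilon$. For $\varepsilon\le 1/(2n)$, an exact core outcome can be computed in polynomial time (Theorem 2). For $\varepsilon=50/n$, this problem is PPAD-complete, even on totally unimodular matrices with at most three ones in each row and column (Theorem 4). For each fixed $\varepsilon>0$, it is PPAD-complete to meet the core conditions within a sufficiently small constant error, even with bounded weights (Theorem 5). The last result also implies the hardness of stable matching in unimodular hypergraphs.

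Sections 2 and 3 describe the model and its core. Section 4 gives the algorithm, which rests on a bound for the movement of the core under a change of weights. Section 5 shows that arbitrarily small taxes suffice to simulate systems of truncated linear equations exactly. Section 6 derives the hardness results.

## 2 Packing Games with Taxes

Let $A$ be an $m\times n$ $\{0,1\}$-matrix with no zero row, and let $N=\{1,\dots,n\}$. We identify row $i$ with the set $S_i=\{j\mid A_{ij}=1\}$, and write $z(S)=\sum_{j\in S}z_j$. Put
$$P(A)=\{y\in R^m\mid y^tA\le 1_n^t,\ y\ge 0\}.$$
An integer point $y$ of $P(A)$ is a *packing*. It *selects* the pairwise disjoint rows with $y_i=1$ and *covers* their members.

We recall two games from [7]. In the packing game $Game(c,A,\max)$, the players are the columns and row $i$ has weight $c_i$. The value of $S\subseteq N$ is the largest weight of a packing of rows contained in $S$. In the covering game $Game(1_n,A,\min)$, the players are the rows. The cost of a set of rows is the least number of columns meeting all of them. A game is *totally balanced* if all its subgames have nonempty cores.

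A *tax matrix of rate at most $\varepsilon$* is a matrix $T$ with $0\le T_{ij}\le\varepsilon A_{ij}$. Put $W=A+T$, and let $W_i$ be its $i$-th row. Delivering one unit to player $j$ out of the revenue of row $i$ costs $W_{ij}$ units. The *taxed packing game* $Game(c,A,T)$ is defined as follows.

1. The player set is $N$.
2. An *outcome* for $S\subseteq N$ consists of a packing $y$ of rows contained in $S$ and payoffs $z_j\ge0$, $j\in S$. Every selected row satisfies $W_iz\le c_i$, and every uncovered player receives $0$.
3. An outcome for $N$ is in the *core* if no nonempty $S$ has an outcome that is strictly better for all its members.

We call $W_iz-c_i$ the *slack* of row $i$. In computational statements, $A$ is listed explicitly, $c$ and $T$ are rational and written in binary, and the assumptions on $A$ are promises.

## 3 Properties of the Core

The facts in this section are standard or follow quickly from known results.

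**Lemma 1** *A packing $y$ and a vector $z\ge0$ form a core outcome of $Game(c,A,T)$ if and only if*

- (C1) *every row has nonnegative slack,*
- (C2) *every selected row has slack $0$,*
- (C3) *every uncovered player has payoff $0$.*

**Proof:** If $W_iz<c_i$, then $S_i$ can select row $i$ and raise all its payoffs slightly. Conversely, suppose that $S$ can obtain strictly better payoffs $z'$. These are positive, so $S$ selects some row $i$, and $W_iz<W_iz'\le c_i$. Hence an outcome is in the core exactly when (C1) holds. Given (C1), the definition of an outcome amounts to (C2) and (C3). □

For $T=0$, these are the optimality conditions for the pair
$$val(c)=\max\{y^tc\mid y\in P(A)\}=\min\{z(N)\mid Az\ge c,\ z\ge0\}.$$
We denote by $Opt(c)$ the set of optimal solutions of the minimization problem.

**Lemma 2** *$Game(1_n,A,\min)$ is totally balanced if and only if all vertices of $P(A)$ are integer.*

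**Proof:** Lovász's theorem ([13]; see [3, Chapter 3]) says that three conditions are equivalent: $P(A)$ has integer vertices; its defining system is totally dual integral; every $\{0,1\}$-objective has an integer optimum over $P(A)$. Total balancedness gives the third condition, by Lemma 3 and Theorem 1 of [7] applied to each set of rows. The second condition gives total balancedness, by Theorem 2 of [7]. □

The existence part of the next theorem is known from [12, 1]. We include a proof which also gives membership in PPAD. A *linear circuit* is a circuit with rational constants and gates for addition, maximum, and multiplication by a rational constant. Etessami and Yannakakis [11] proved that finding an exact fixed point of a linear circuit which maps a box into itself is in PPAD.

**Theorem 1** *The core of $Game(c,A,T)$ is nonempty for all $c$ and $T$ if and only if $Game(1_n,A,\min)$ is totally balanced. For such matrices, finding a core outcome is in PPAD.*

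**Proof:** If $P(A)$ has a fractional vertex, choose $c$ for which this vertex is the unique optimum. The core for $T=0$ is then empty.

Now let $P(A)$ have integer vertices, and put $Z=1+\|c\|_\infty$. Consider the map on $[0,2]^m\times[0,Z]^n$ given by
$$y_i\mapsto y_i+c_i-W_iz,\qquad z_j\mapsto z_j+(y^tA)_j-1,$$
with each coordinate truncated to its interval. It is computed by a linear circuit. Let $(y,z)$ be a fixed point.

If $z_j=Z$, then all rows containing $j$ have positive slack and so have $y_i=0$. This forces $z_j=0$, a contradiction. Hence $z_j<Z$ for all $j$, and so $(y^tA)_j\le1$, with equality if $z_j>0$. In particular $y_i<2$ for all $i$, and so $W_iz\ge c_i$, with equality if $y_i>0$.

Consider the face of $P(A)$ on which $y_i=0$ for rows of positive slack and $(y^tA)_j=1$ for players of positive payoff. It contains $y$. A vertex of this face can be found in polynomial time, and together with $z$ it satisfies (C1)–(C3). □

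Total balancedness of the packing game would not be enough here. Consider
$$A=\begin{bmatrix}1&0&1&0&1&0\\1&0&0&1&0&1\\0&1&1&0&0&1\\0&1&0&1&1&0\\0&1&0&1&0&1\end{bmatrix},\qquad c=1_5 .$$
The value of $N$ is $2$, and $(1,1,0,0,0,0)$ is in the core. Every row meets each of $\{1,2\},\{3,4\},\{5,6\}$. Therefore the rows inside any proper subset of $N$ have a common player, and the packing game is totally balanced. Now tax all entries of the last row at any rate $\varepsilon>0$. Every outcome has $z(N)<2$, whereas (C1) for the first four rows gives $z(N)\ge2$. The core is empty.

## 4 Computing the Core under Small Taxes

General sensitivity bounds for linear programs, such as those of [2], involve the subdeterminants of $A$. The following bound needs only the integrality of $P(A)$.

**Lemma 3** *Let $Game(1_n,A,\min)$ be totally balanced. Let $c,c'\in R^m$ and $\mu$ satisfy*
$$(y-y')^t(c'-c)\le\mu\quad\text{for all }y,y'\in P(A).$$
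*Let $z\in Opt(c)$ and $u_j=\max\{0,z_j-\mu\}$. Then every optimal solution $z'$ of*
$$\min\{z'(N)\mid Az'\ge c',\ z'\ge u\}\tag{1}$$
*belongs to $Opt(c')$ and satisfies $\|z'-z\|_1\le(2n-1)\mu$.*

**Proof:** By duality, the value of (1) is $u(N)+val(c'-Au)$. By Lemma 2, this equals $y^tc'+u(U)$ for some packing $y$, where $U$ is its set of uncovered players. We claim that this number is at most $val(c')$.

The claim is clear if $u(U)=0$. Otherwise some $j\in U$ has $u_j=z_j-\mu$, so $u(U)\le z(U)-\mu$. Let $y^*$ be optimal for $c$. Since $Az\ge c$, we have $y^tc+z(U)\le z(N)=(y^*)^tc$. Therefore
$$y^tc'+u(U)\le (y^*)^tc'+(y-y^*)^t(c'-c)-\mu\le val(c').$$
This proves the claim. As $u\ge0$, it follows that $z'\in Opt(c')$.

Since $0\in P(A)$, the hypothesis gives $z'(N)-z(N)=val(c')-val(c)\le\mu$. No coordinate decreases by more than $\mu$. If all coordinates decrease, then $\|z'-z\|_1\le n\mu$. Otherwise
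$$\|z'-z\|_1=z'(N)-z(N)+2\sum_j\max\{0,z_j-z'_j\}\le\mu+2(n-1)\mu .\qquad\Box$$

The algorithm deducts the current taxes from the weights, solves the untaxed game, and repeats. Each new solution is chosen close to the previous one, as in Nadler's fixed point theorem for set-valued contractions [15].

**Theorem 2** *If $Game(1_n,A,\min)$ is totally balanced and $T$ has rate at most $1/(2n)$, then an exact core outcome of $Game(c,A,T)$ can be found in polynomial time.*

**Proof:** Let $z^0=0$ and let $z^1$ be a vertex of $Opt(c)$. Suppose that $z^k\in Opt(c-Tz^{k-1})$ has been found. For $y\in P(A)$, all entries of $y^tT$ lie in $[0,1/(2n)]$. Hence Lemma 3 applies to the weights $c-Tz^{k-1}$ and $c-Tz^k$, with
$$\mu=\frac1{2n}\|z^k-z^{k-1}\|_1 .$$
Let $z^{k+1}$ be an optimal vertex of the corresponding program (1). Then $z^{k+1}\in Opt(c-Tz^k)$. Since $\|z^1\|_1=val(c)\le\|c\|_1$, induction gives
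$$\|z^{k+1}-z^k\|_1\le\Big(1-\frac1{2n}\Big)^k\|c\|_1 .\tag{2}$$

To obtain an exact solution, associate with each packing $y$ the linear program
$$\begin{array}{rll}\min&\alpha\\ s.t.&W_iz\ge c_i-\alpha&\text{for all rows }i,\\ &W_iz\le c_i+\alpha&\text{for all selected rows }i,\\ &z_j=0&\text{for all uncovered players }j,\\ &z\ge0,\quad\alpha\ge0.\end{array}\tag{3}$$
By Cramer's rule, its value is either $0$ or at least $2^{-L}$, where $L$ is polynomial in the input length and independent of $y$. Choose $k$, polynomially bounded, so that the right side of (2) is less than $2^{-L}$. Let $y$ be an optimal vertex of $P(A)$ for the weights $c-Tz^k$. It is a packing by Lemma 2. We have
$$Wz^{k+1}-c=\big(Az^{k+1}-(c-Tz^k)\big)+T(z^{k+1}-z^k).$$
By complementary slackness, $z^{k+1}$ is feasible for (3) with $\alpha=\|z^{k+1}-z^k\|_1<2^{-L}$. Thus (3) has value $0$, and solving it gives a core outcome.

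It remains to bound the lengths of the numbers. Let $Q$ be a common denominator of $c$ and $T$. Program (1) has a $\{0,1\}$ constraint matrix, so each step multiplies a common denominator of the iterates by at most $2nQ\cdot n!$. By (2), all iterates have norm at most $2n\|c\|_1$. Their lengths are therefore polynomial. □

## 5 Games That Solve Truncated Linear Systems

Write $[t]=\min\{1,\max\{0,t\}\}$. A *truncated linear system* has the form
$$x_v=[f_v(x)],\qquad f_v(x)=b_v+\sum_uB_{vu}x_u\qquad(v=1,\dots,s),\tag{4}$$
where each row of $B$ has at most two nonzero entries. Given $0<\varepsilon\le1/2$, we construct a game of tax rate at most $\varepsilon$ whose core outcomes all yield solutions of (4).

The idea is to store a number many times along a path of players. Taxing many of the copies adds many small effects into one large effect. Discrepancies between neighboring copies are not amplified in the same way, because they telescope along the path. This will force all discrepancies to vanish.

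### 5.1 Chains

A *chain* of height $H>0$ with $p$ ports has players $\ell_1,r_1,\dots,\ell_K,r_K$, where $K=2p+2$. It has the following untaxed rows, each of weight $H$:

1. the *blocks* $\{\ell_t,r_t\}$, for $1\le t\le K$;
2. the *links* $\{r_t,\ell_{t+1}\}$, for $1\le t<K$.

Link $t$ has the *upper reading* $z(r_t)$ and the *lower reading* $H-z(\ell_{t+1})$. Their difference is the slack of the link. For $1\le a\le p$, the $a$-th *port* consists of blocks $2a$ and $2a+1$, and its readings are those of link $2a$. Thus every block except the first and the last belongs to a port.

Each chain is given a constant $\beta$ and a list of ports $\pi$ of other chains, with coefficients $0<|\theta_\pi|\le\varepsilon$. Every port occurs in exactly one list. The *upper and lower inputs* of the chain are
$$\overline X=\beta+\sum_{\theta_\pi>0}\theta_\pi\,\mathrm{upper}(\pi)+\sum_{\theta_\pi<0}\theta_\pi\,\mathrm{lower}(\pi),$$
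$$\underline X=\beta+\sum_{\theta_\pi>0}\theta_\pi\,\mathrm{lower}(\pi)+\sum_{\theta_\pi<0}\theta_\pi\,\mathrm{upper}(\pi).$$
They satisfy
$$\overline X-\underline X=\sum_\pi|\theta_\pi|\cdot(\text{slack of the link of }\pi).\tag{5}$$

As an affine function of $z$, $\overline X$ involves one player of each listed port, with coefficient $|\theta_\pi|$. The function $-\underline X$ involves one player of the other block of that port, with the same coefficient.

The chain has two more rows. Its *left end row* consists of $\ell_1$ and the entire blocks of the players occurring in $\overline X$. Its *right end row* consists of $r_K$ and the entire blocks of the players occurring in $\underline X$. Let $O_L$ and $O_R$ be the total slacks of the blocks contained in these two rows. We specify the weights and taxes of the end rows by declaring their slacks to be
$$z(\ell_1)+O_L+\overline X-H\qquad\text{and}\qquad z(r_K)+O_R-\underline X,\tag{6}$$
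respectively. In each expression, the members of the row have coefficient $1$ or $1+|\theta_\pi|$, and all other players have coefficient $0$. So the tax rate is at most $\varepsilon$.

It is convenient to relax the core conditions. A row is *consistent* if it is selected and has slack at most $0$, or is not selected and has slack at least $0$. A *weak solution* is a packing together with a vector $z\ge0$ such that (C3) holds, blocks and links satisfy (C1) and (C2), and end rows are consistent.

Fix a weak solution. A chain is *high* if only its right end row is selected, *low* if only its left end row is selected, and *free* otherwise. A block is *captured* if it is contained in a selected end row. For a given chain, let $w$ be the total slack of its own captured blocks, and let $\sigma$ be the total slack of its links.

**Lemma 4** *In a weak solution, every block of a port is captured or has slack $0$. Moreover, each chain has the following properties.*

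1. *If it is free, then $O_L=O_R=0$, $\ \sigma\le w+\overline X-\underline X$, and all its readings lie between $\underline X-w$ and $\overline X+w$.*
2. *If it is high, then $O_L=0$ and $O_R\le\underline X-H$. If also $w=0$, all its readings equal $H$.*
3. *If it is low, then $O_R=0$ and $O_L\le-\overline X$. If also $w=0$, all its readings equal $0$.*

**Proof:** Consider one chain. Leave out $\ell_1$ if the left end row is selected, and $r_K$ if the right end row is selected. Let $Z$ be the total payoff of the remaining players. The selected links, selected blocks and captured blocks are disjoint pairs of these players, and by (C3) they contain all those with positive payoff. If there are $q$ such pairs, then
$$Z=qH+w .$$

Case 1: Neither end row is selected. Then $q\le K$, so $Z\le KH+w$. Also $Z$ equals $KH$ plus the total slack of the blocks. Hence every uncaptured block has slack $0$.

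Case 2: The chain is high. Then $q\le K-1$, so $Z\le(K-1)H+w$. Summing over the first $K-1$ blocks shows that the uncaptured ones have slack $0$, and that $z(\ell_K)=0$. The last block then gives $z(r_K)\ge H$. Consistency of the right end row gives $O_R\le\underline X-H$. Summing over the links instead, we obtain $z(\ell_1)+\sigma\le w$. If $w=0$, it follows that $z(r_t)=H$ and $z(\ell_{t+1})=0$ for all $t<K$.

Case 3: The chain is low. The argument of Case 2, from the other end, shows that the uncaptured blocks other than the first have slack $0$, and that $z(\ell_1)\ge H$. Thus $O_L\le-\overline X$. If $w=0$, then $z(r_t)=0$ and $z(\ell_{t+1})=H$ for all $t<K$.

Case 4: Both end rows are selected. Then $q\le K-1$. By (6), the total payoff of the chain is
$$Z+z(\ell_1)+z(r_K)\le KH+w-O_L-O_R-(\overline X-\underline X).$$
Summing over the blocks shows that it is at least $KH+w$. The three subtracted terms are nonnegative, the last by (5). Hence they vanish, both end rows have slack $0$, and every uncaptured block has slack $0$.

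This proves the first assertion for all chains. A block of a port lies in exactly one end row. Hence the blocks inside an unselected end row are uncaptured and have slack $0$. This gives the remaining statements about $O_L$ and $O_R$.

Finally, let the chain be free. By Cases 1 and 4, its blocks have total slack $w$, and both end rows have nonnegative slack. Consider the sequence
$$H-z(\ell_1),\ z(r_1),\ H-z(\ell_2),\ z(r_2),\ \dots,\ H-z(\ell_K),\ z(r_K).$$
It contains all the readings. By (6), its first term is at most $\overline X$ and its last term is at least $\underline X$. It alternately rises by the slack of a block and falls by the slack of a link. The total rise is $w$ and the total fall is $\sigma$, which proves property 1. □

### 5.2 Connecting the chains

For each variable $v$ of (4), choose a number $0<\eta_v\le1$, and put
$$h_v=1+\sum_u|B_{vu}|/\eta_v .$$
We create two chains for $v$.

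1. The *buffer chain* $D_v$ has height $2h_v$ and constant $h_v$. For each $B_{vu}\ne0$, it lists $\lceil |B_{vu}|/(\eta_v\varepsilon)\rceil$ ports of $C_u$, with equal coefficients summing to $B_{vu}/\eta_v$.
2. The *value chain* $C_v$ has height $1$ and constant $b_v-\eta_vh_v$. It lists $\lceil\eta_v/\varepsilon\rceil$ ports of $D_v$, with equal coefficients summing to $\eta_v$.

Each chain has exactly as many ports as these lists require. The total number of ports is
$$p^*=\sum_v\Big(\Big\lceil\frac{\eta_v}{\varepsilon}\Big\rceil+\sum_u\Big\lceil\frac{|B_{vu}|}{\eta_v\varepsilon}\Big\rceil\Big).\tag{7}$$

**Lemma 5** *Given a weak solution, let $x_v$ be the payoff of player $r_1$ of $C_v$. Then $x$ solves (4).*

**Proof:** We first show that every buffer chain is free. In a value chain, upper readings are at least $0$ and lower readings are at most $1$. So the inputs of $D_v$ satisfy $\underline X\le2h_v-1$ and $\overline X\ge1$. Since $O_L,O_R\ge0$, Lemma 4 shows that $D_v$ is neither high nor low. All blocks inside its end rows therefore have slack $0$. Consequently, for all $v$,
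$$w(C_v)=0,\qquad w(D_v)=O_L(C_v)+O_R(C_v).\tag{8}$$

Next we show that $\sigma^*=\sup_v\sigma(C_v)$ is zero. If $C_v$ is high or low, then $\sigma(C_v)=0$ by Lemma 4 and (8). If $C_v$ is free, then $w(D_v)=0$. Applying property 1 and (5), first to $C_v$ and then to $D_v$, we obtain
$$\sigma(C_v)\le\varepsilon\,\sigma(D_v)\le\varepsilon^2\sum_{u:\,B_{vu}\ne0}\sigma(C_u)\le2\varepsilon^2\sigma^*\le\sigma^*/2 .$$
The number of ports does not enter these bounds, since distinct ports have distinct links. Hence $\sigma^*=0$.

All links and all port blocks of $C_v$ now have slack $0$. So all its readings equal $x_v$, and $0\le x_v\le1$. Both inputs of $D_v$ equal $h_v+(Bx)_v/\eta_v$. Put $w=w(D_v)$. By property 1, the readings of $D_v$ differ from this number by at most $w$. Hence both inputs of $C_v$ differ from $f_v(x)$ by at most $\eta_vw\le w$. We apply Lemma 4 and (8) to $C_v$.

If $C_v$ is free, then $w=0$ and $x_v=f_v(x)$.

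If $C_v$ is high, then $x_v=1$ and $w=O_R\le f_v(x)+w-1$, so $f_v(x)\ge1$.

If $C_v$ is low, then $x_v=0$ and $w=O_L\le-f_v(x)+w$, so $f_v(x)\le0$.

In each case $x_v=[f_v(x)]$. □

### 5.3 Reducing the rows to three players

A family of sets is *laminar* if any two members are disjoint or nested. We use the standard fact that the incidence matrix of the union of two laminar families is totally unimodular [17, Chapter 41].

**Theorem 3** *Let a system (4), a number $0<\varepsilon\le1/2$ and numbers $0<\eta_v\le1$ be given, all rational. In time polynomial in their length and in $p^*$, one can construct a game $Game(c,A,T)$ such that*

1. *there are at most $12p^*+8s$ players, and the tax rate is at most $\varepsilon$;*
2. *$A$ is totally unimodular, with at most three ones in each row and column;*
3. *in every core outcome, the payoffs of $s$ designated players solve (4).*

**Proof:** Start with the game of Section 5.2, which has $4p^*+8s$ players. Only the end rows can have more than three members.

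To *split* a row $e$ of weight $c_e$ along a partition $e=e'\cup e''$, introduce two untaxed players $j',j''$ and put $\Lambda=1+|c_e|/2$. Replace $e$ by two *halves* $e'\cup\{j'\}$ and $e''\cup\{j''\}$, each of weight $c_e/2+\Lambda$, and a *connector* $\{j',j''\}$ of weight $2\Lambda$. The members of $e$ keep their taxes. The slack of $e$ equals the sum of the slacks of the halves minus the slack of the connector.

Suppose that a packing and a vector $z\ge0$ satisfy (C3), and that the three new rows are consistent. Assume that the first half is selected and the second is not. Then $j''$ is uncovered, so the connector gives $z(j')\ge2\Lambda$. The first half gives $z(j')\le c_e/2+\Lambda<2\Lambda$, a contradiction. By symmetry, both halves are selected or neither is.

If both are selected, then the connector is not, and $e$ has slack at most $0$. If neither is selected, then the connector must be, since otherwise its slack would be $-2\Lambda$. In this case $e$ has slack at least $0$. We can therefore undo the split, selecting $e$ exactly when its halves were selected. This preserves (C3) and makes $e$ consistent.

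For an end row containing $a$ blocks, split off the blocks one at a time. This produces $a$ rows of size three and one row of size $a+1$. While the latter has more than three members, split off two of them. At most $2a$ splits are made, adding at most $4a$ players. The end rows contain $2p^*$ blocks in total, so assertion 1 holds.

Given a core outcome of the resulting game, undo the splits in reverse order. Blocks and links are unaffected, so we obtain a weak solution. Lemma 5 gives assertion 3.

A player of a chain lies in at most three rows, and each added player lies in two. To prove total unimodularity, divide the rows before splitting into two families. The first consists of the links and end rows of the value chains, together with the blocks of the buffer chains. The second consists of all other rows. Within either family, two rows intersect only when one is a block contained in an end row. Thus both families are laminar.

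When a row is split, keep its halves in its family and put the connector in the other family. No split cuts a block contained in that row, and a connector meets no other member of its own family. Both families remain laminar, which proves assertion 2. □

## 6 Hardness of Computing the Core

If $A$ is totally unimodular, then $P(A)$ has integer vertices, and its covering game is totally balanced by Lemma 2. Hence the problems below are in PPAD by Theorem 1, and we need only prove hardness.

By (7), a coefficient of size $1$ costs about $1/\varepsilon$ ports. To reach $\varepsilon=O(1/n)$, we need hard systems in which all but a constant number of coefficients are very small. We obtain them from a theorem of Mehta [14]: it is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a linear circuit.

**Theorem 4** *Finding an exact core outcome of $Game(c,A,T)$ is PPAD-complete for games with $n$ players and tax rate at most $50/n$, where $A$ is totally unimodular and has at most three ones in each row and column.*

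**Proof:** We first put the circuit for $F$ in a normal form. Write each maximum as $\max\{a,b\}=a+\max\{0,b-a\}$. Going through the gates in order, compute a number $R_0$ of polynomial length that bounds their absolute values on $[0,1]^2$. An affine gate $g$ can be stored as $\max\{0,g+R_0\}$, with $R_0$ subtracted wherever it is used. Finally, append copies of the two outputs.

The circuit now has inputs $a_1,a_2$ and steps
$$a_t=\max\{0,g_t(a_1,\dots,a_{t-1})\}\qquad(3\le t\le s),$$
where $g_t$ is affine and involves at most two variables, and $F=(a_{s-1},a_s)$. Choose $R\ge1$, of polynomial length, bounding the absolute values of all coefficients and all values $a_t$ on $[0,1]^2$.

Put $k=22s$, $\varepsilon=1/k$ and $\lambda=\varepsilon^2/R$. Let $\lambda_1=\lambda_2=1$, and let $\lambda_t$ be the $t$-th power of $\lambda$ for $t\ge3$. Consider the system
$$\begin{aligned}
x_1&=\big[(1-\lambda^{s+1})x_1+\lambda^2x_{s-1}\big],\\
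x_2&=\big[(1-\lambda^{s+1})x_2+\lambda x_s\big],\\
x_t&=\big[\lambda_t\,g_t(x_1/\lambda_1,\dots,x_{t-1}/\lambda_{t-1})\big]\qquad(3\le t\le s).
\end{aligned}$$

Let $x$ be a solution, and evaluate the circuit at $(a_1,a_2)=(x_1,x_2)$. For $t\ge3$ we have $\lambda_ta_t\le\lambda R\le1$, so induction gives $x_t=\lambda_ta_t$. The first two equations become
$$x_i=\big[(1-\lambda^{s+1})x_i+\lambda^{s+1}F_i(x_1,x_2)\big]\qquad(i=1,2).$$
The expression in brackets is a convex combination of numbers in $[0,1]$, so the truncation has no effect. Hence $(x_1,x_2)$ is a fixed point of $F$.

Apply Theorem 3 with $\eta_1=\eta_2=1$ and $\eta_t=\varepsilon$ for $t\ge3$. For $t\ge3$, the coefficients of equation $t$ have absolute value at most $\lambda R=\varepsilon^2$. Such an equation contributes at most three ports to (7). Each of the first two equations contributes at most $2k+1$. Thus $p^*\le4k+3s$, and
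$$n\le12(4k+3s)+8s=48k+44s=50k .$$
The tax rate is at most $1/k\le50/n$. The construction takes polynomial time, and every core outcome gives a fixed point of $F$. □

This reduction uses very small numbers and exact solutions. Neither is needed when the tax rate is constant. Call an outcome for $N$ an *$\alpha$-core outcome* if every row has slack at least $-\alpha$.

**Theorem 5** *For each integer $k\ge2$ there is an $\alpha>0$ such that finding an $\alpha$-core outcome is PPAD-complete for the following games. Every tax is $0$ or $1/k$, the weights belong to a finite set depending only on $k$, and $A$ is totally unimodular with at most three ones in each row and column.*

**Proof:** We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [5]. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$, subject to these rules.

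- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

The problem is PPAD-hard even if each node is the input of exactly one gate [5, Corollary 2.3].

Introduce one variable per node. For the output of a NOT gate with input $u$, take $f=3-4x_u$. For a NOR gate with inputs $u,u'$, take $f=3-4x_u-4x_{u'}$. For the two outputs of a PURIFY gate with input $u$, take $f=4x_u-1$ and $f=4x_u-2$. Suppose that $x\ge0$ satisfies
$$\big|x_v-[f_v(x)]\big|\le1/8\quad\text{for all }v.\tag{9}$$
Decode $x_v\le1/8$ as $0$, $x_v\ge7/8$ as $1$, and all other values as $\bot$. Substitution verifies the rules for inputs in $\{0,1\}$. In a PURIFY gate, the first output is $1$ if $x_u\ge1/2$, and the second is $0$ if $x_u\le1/2$. So all gates are satisfied.

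Apply the construction of Theorem 3 with $\varepsilon=1/k$ and all $\eta_v=1$. Every port coefficient is $\pm1/k$, so the taxes are as required. Let the *cell* of $v$ consist of $C_v$, $D_v$, and the players and rows created by splitting their end rows. Each variable occurs in at most two functions $f_v$. Hence cells have bounded size, each is connected to a bounded number of others, and the weights lie in a finite set depending only on $k$. In any outcome, payoffs are bounded by the largest weight.

It remains to find $\alpha>0$, depending only on $k$, such that the designated payoffs satisfy (9) in every $\alpha$-core outcome of every such game. Suppose that there is none. Then there is a sequence of games with $\alpha$-core outcomes, where $\alpha\to0$, each having a variable that violates (9).

In each game, number the cells connected to that variable in breadth-first order. For a fixed index, there are finitely many possibilities for the presence of the cell, its description, its connections and its selected rows. By a diagonal argument, pass to a subsequence in which, for every index, these data are eventually constant and the payoffs converge.

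The limit is a game given by the same construction for a finite or countable system. It has a packing and bounded payoffs satisfying (C1)–(C3), and the equation of its first variable fails by at least $1/8$. However, the proof of assertion 3 of Theorem 3 applies to this game. Splits are undone separately for each end row, and Lemma 4 involves only finite sums. Lemma 5 uses finiteness of the system only to ensure $\sigma^*<\infty$, which holds here because chain lengths and payoffs are bounded. Thus all equations hold exactly, a contradiction. □

Theorem 5 implies the hardness of stable matching in unimodular hypergraphs, first proved in [4]. Fix a rational $0<\gamma\le\alpha/5$. Replace row $i$ by one copy for each vector $q$ on $S_i$ whose entries are positive multiples of $\gamma$ and which satisfies $W_iq\le c_i$. Repeating rows preserves total unimodularity. Let player $j$ rank these copies by $q_j$, breaking ties arbitrarily. A stable matching gives an outcome $z$. If $W_iz<c_i-\alpha$, then the copy with $q_j=z_j+\gamma$ for $j\in S_i$ would block it. So $z$ is an $\alpha$-core outcome.

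## 7 Conclusion

Total balancedness of the covering game guarantees a core outcome of the packing game under any linear taxes. It guarantees that one can be found efficiently for rates up to order $1/n$, and no further unless all PPAD problems are solvable in polynomial time. Requiring the matrix to be balanced, or even totally unimodular, does not change this order.

Several questions remain. The constants $1/2$ and $50$ do not match; is there a single critical constant? The number $\alpha$ in Theorem 5 comes from a compactness argument; how large can it be as a function of the tax rate? Finally, we have treated taxes only in packing games. Do taxed covering games on balanced matrices have the same threshold, or does the asymmetry found in [7] appear here as well?

## References

[1] E. Boros, V. Gurvich and A. Vasin, "Stable families of coalitions and normal hypergraphs," *Mathematical Social Sciences* 34, pp. 107–123, 1997.

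[2] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* 34, pp. 251–264, 1986.

[3] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*, SIAM, 2001.

[4] G. Csáji, "Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs," arXiv:2611.28976, 2026.

[5] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: strong inapproximability for PPAD," *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022; arXiv:2209.15149.

[6] G. Demange and D. Gale, "The strategy structure of two-sided matching markets," *Econometrica* 53, pp. 873–888, 1985.

[7] X. Deng, T. Ibaraki and H. Nagamochi, "Some duality properties of combinatorial optimization games," *RIMS Kôkyûroku* 1015, pp. 137–149, 1997.

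[8] X. Deng, T. Ibaraki and H. Nagamochi, "Algorithmic aspects of the core of combinatorial optimization games," *Mathematics of Operations Research* 24, pp. 751–766, 1999.

[9] A. Dupuy, A. Galichon, S. Jaffe and S. D. Kominers, "Taxation in matching markets," *International Economic Review* 61, pp. 1591–1634, 2020.

[10] P. Dütting, M. Henzinger and I. Weber, "An expressive mechanism for auctions on the web," *ACM Transactions on Economics and Computation* 4(1), 2015.

[11] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing* 39, pp. 2531–2597, 2010.

[12] M. Kaneko and M. H. Wooders, "Cores of partitioning games," *Mathematical Social Sciences* 3, pp. 313–327, 1982.

[13] L. Lovász, "Normal hypergraphs and the perfect graph conjecture," *Discrete Mathematics* 2, pp. 253–267, 1972.

[14] R. Mehta, "Constant rank two-player games are PPAD-hard," *SIAM Journal on Computing* 47, pp. 1858–1887, 2018.

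[15] S. B. Nadler, Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics* 30, pp. 475–488, 1969.

[16] H. E. Scarf, "The core of an $N$ person game," *Econometrica* 35, pp. 50–69, 1967.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[18] L. S. Shapley and M. Shubik, "The assignment game I: the core," *International Journal of Game Theory* 1, pp. 111–130, 1972.
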